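# Beyond Convex Markov Games: The Exact Frontier of Pure Equilibrium Existence

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictability, risk aversion and interaction between agents lead to utilities that are not concave in occupancy measures, so the existence theory of convex Markov games does not cover them. We determine exactly how much concavity pure Nash equilibria require. Utilities admit a pure equilibrium under all dynamics and all added rewards if and only if they are concave along an explicit family of chords determined by the discount factor. This class strictly contains the concave utilities. For arbitrary continuous utilities and fixed dynamics with reachable states, the best exploitability that can be guaranteed over all rewards equals the concavity gap on the feasible sets. Both converses assume a balance condition on the action sets, which holds whenever two or more players all have equally many actions. We derive sharp existence thresholds for entropy and mean-variance objectives and sharp exploitability bounds for multilinear utilities.

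## 1. Introduction

Every finite discounted Markov game has an equilibrium in stationary policies (Fink, 1964). Gemp et al. (2025) introduced convex Markov games (cMGs), in which each player maximizes a concave function of its occupancy measure. They proved that a *pure* Nash equilibrium (NE), consisting of one stochastic stationary policy per player, still exists. Barakat et al. (2026) proved existence for differentiable utilities that are jointly concave in all players' occupancy measures. They left open whether the theory extends further, for example to bilinear utilities.

| Utilities | Guarantee | Reference |
|---|---|---|
| Linear | pure NE | Fink (1964) |
| Concave in own occupancy | pure NE | Gemp et al. (2025) |
| Jointly concave in all occupancies | pure NE | Barakat et al. (2026) |
| $\gamma$-quasiconcave | pure NE | **Theorem 1(a)** |
| $\gamma$-concave | pure NE for all rewards, **and no larger class works** | **Theorem 1(b)** |
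| Continuous | exploitability $\delta_i$, **and no smaller bound works** | **Theorem 2** |

*Table 1. Existence results for discounted Markov games. The two converses are for balanced action sets.*

These results give only sufficient conditions, and they ask for concavity between every two occupancy measures. Yet many pairs of occupancy measures can never be alternatives for the same player, whatever the dynamics. Curvature between such a pair has no strategic effect.

In this work, we identify the pairs that can be alternatives and show that concavity along their chords is necessary and sufficient (Table 1). We also determine exactly what is lost when the condition fails. The positive half rests on a standard fixed-point argument. The main contributions are the matching converse, the description of the maximal class without reference to dynamics, and the sharp thresholds that follow.

Section 2 sets up the model. Section 3 states the characterization, and Section 4 its quantitative form. Section 5 treats three families of nonconcave utilities. Section 6 discusses earlier work, Section 7 concludes, and the appendices contain the proofs.

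## 2. Markov Games with Continuous Utilities

We drop concavity from the definition of a cMG.

**Definition 1.** A game $\mathcal G$ consists of:

- players $i=1,\dots,n$, a finite state space $\mathcal S$ and finite action sets $\mathcal A_i$;
- a discount factor $\gamma\in[0,1)$;
- an *environment*, namely a kernel $P:\mathcal S\times\prod_i\mathcal A_i\to\Delta(\mathcal S)$ and an initial distribution $\mu_0$;
- continuous utilities $u_i:\Delta(\mathcal S\times\mathcal A_i)\times\Pi_{-i}\to\mathbb R$, where $\Pi_j=\Delta(\mathcal A_j)^{\mathcal S}$.

**The Policy View.** A profile $\pi\in\Pi=\prod_i\Pi_i$ induces a column-stochastic state transition matrix $P^\pi$ and the occupancy measures
$$d^\pi=(1-\gamma)(I-\gamma P^\pi)^{-1}\mu_0,\qquad \mu_i(\pi)(s,a)=d^\pi(s)\pi_i(a|s).$$
Both are continuous in $(\pi,\mu_0)$. Player $i$'s payoff and exploitability are
$$U_i(\pi)=u_i(\mu_i(\pi),\pi_{-i}),\qquad \epsilon_i(\pi)=\max_{\sigma\in\Pi_i}U_i(\sigma,\pi_{-i})-U_i(\pi).$$
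A *pure NE* is a profile with $\epsilon_i(\pi)=0$ for all $i$.

A policy is *fully mixed* if all its action probabilities are positive. A state is *reachable* if $d^\pi(s)>0$ for some profile, or equivalently for every fully mixed profile.

Given rewards $r_i(s,a_1,\dots,a_n)$, let $r_i^{\pi_{-i}}(s,a_i)$ be their expectation over the other players' actions. The game $\mathcal G+r$ has utilities
$$u_i(\mu,\pi_{-i})+\langle r_i^{\pi_{-i}},\mu\rangle .$$
This is the usual form in applications: a task reward plus a nonlinear preference.

**The Occupancy Measure View.** Let $\mu^{\mathcal S}(s)=\sum_a\mu(s,a)$, and let $P_i^{\pi_{-i}}$ be the kernel from $\mathcal S\times\mathcal A_i$ to $\mathcal S$ obtained by averaging $P$ over $\pi_{-i}$. Player $i$'s *feasible set* $\mathcal M_i(\pi_{-i})$ is the polytope of $\mu\ge0$ satisfying the flow equation
$$\mu^{\mathcal S}=(1-\gamma)\mu_0+\gamma P_i^{\pi_{-i}}\mu. \tag{1}$$
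We use two standard facts (Puterman, 1994, §§5.5 and 6.9).

- **(F1)** $\mathcal M_i(\pi_{-i})$ is the set of occupancy measures that player $i$ can obtain against $\pi_{-i}$, whether by stationary or by history-dependent policies.
- **(F2)** If $\mu\in\mathcal M_i(\pi_{-i})$ and $\mu(s,a)=\mu^{\mathcal S}(s)\pi_i(a|s)$ for all $s,a$, then $\mu=\mu_i(\pi)$.

By (F1), our exploitability bounds also cover history-dependent deviations.

Definition 1 includes every continuous utility $F_i(\mu_1,\dots,\mu_n,\pi_{-i})$, through the substitution $\mu_j(s,a)=\mu_i^{\mathcal S}(s)\pi_j(a|s)$. This substitution is linear in $\mu_i$, so a jointly concave $F_i$ gives a $u_i$ that is concave in $\mu_i$.

Finally, put $m_i=|\mathcal A_i|-1$. The action sets are *balanced* if
$$m_i\le\sum_{j\ne i}m_j\qquad\text{for every }i.$$
This holds whenever the two largest action sets have equal size.

## 3. Existence of Nash Equilibrium

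We first determine which pairs of occupancy measures a player can ever choose between.

**Definition 2.** Two distributions $\mu,\nu\in\Delta(\mathcal S\times\mathcal A_i)$ are *$\gamma$-compatible* if
$$\|\mu^{\mathcal S}-t\nu^{\mathcal S}\|_1\le\gamma\|\mu-t\nu\|_1+(1-\gamma)|1-t|\qquad\text{for all }t\ge0. \tag{2}$$
A utility $u_i$ is *$\gamma$-concave* if $u_i(\cdot,\pi_{-i})$ is concave on the segment $[\mu,\nu]$ for every $\gamma$-compatible pair and every $\pi_{-i}$. We define *$\gamma$-quasiconcave* in the same way.

At $t=1$, condition (2) says that the state marginals are closer, by a factor $\gamma$, than the measures themselves.

**Proposition 1.** *Two distributions lie in a common feasible set of some environment if and only if they are $\gamma$-compatible. It suffices to check (2) at $t=1$ and at the ratios $t=\mu(s,a)/\nu(s,a)$ with $\nu(s,a)>0$.*

Our main result says that these chords decide existence.

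**Theorem 1.** *Fix the state space, the action sets, $\gamma$, and continuous utilities $u_1,\dots,u_n$.*

*(a) If every $u_i$ is $\gamma$-quasiconcave, a pure NE exists in every environment.*

*(b) If every $u_i$ is $\gamma$-concave, then $\mathcal G+r$ has a pure NE for every environment and every reward $r$. If the action sets are balanced, the converse holds as well.*

The proofs are in Appendix D. Concave utilities are $\gamma$-concave, so Theorem 1 contains the NE existence theorems of Gemp et al. (2025) and Barakat et al. (2026).

Those theorems hold for all discount factors at once, and that version also has an exact form. Call two strictly positive distributions *interlaced* if every $t$ strictly between the smallest and largest entries of $\mu/\nu$ satisfies
$$\frac{\mu(s,a)}{\nu(s,a)}<t<\frac{\mu(s,a')}{\nu(s,a')}$$
for some state $s$ and actions $a,a'$.

**Corollary 1.** *For balanced action sets, $\mathcal G+r$ has a pure NE for every $\gamma<1$, every environment and every $r$ if and only if each $u_i(\cdot,\pi_{-i})$ is concave on every segment with interlaced endpoints.*

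Even this class is strictly larger than the concave one. With states and actions $\{0,1\}$, consider
$$f(\mu)=\bigl(\mu^{\mathcal S}(0)-\tfrac12\bigr)^2-\sum_s\bigl(\mu(s,0)-\mu(s,1)\bigr)^2 .$$
Restricting to $\mu(s,0)=\mu(s,1)$ shows that $f$ is not quasiconcave. Now let $v=\mu-\nu\ne0$ for a $\gamma$-compatible pair. Then $\|v^{\mathcal S}\|_1<\|v\|_1$, so $v(s,0)$ and $v(s,1)$ have opposite signs at some state $s$. At that state,
$$|v(s,0)-v(s,1)|>|v^{\mathcal S}(s)|=|v^{\mathcal S}(0)|.$$
The second derivative of $f$ along $v$ is therefore negative, and $f$ is $\gamma$-concave for every $\gamma<1$.

## 4. Approximation of Equilibria

Theorem 1 follows from a quantitative statement about a single environment.

A *splitting* for player $i$ consists of a profile $\pi_{-i}$, finitely many points $\nu^k\in\mathcal M_i(\pi_{-i})$, and positive weights $\lambda_k$ summing to one. Write $\bar\nu=\sum_k\lambda_k\nu^k$. Taking suprema over splittings, define the *concavity gap* and the *quasiconcavity gap*:
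$$\delta_i=\sup\Bigl[\sum_k\lambda_ku_i(\nu^k,\pi_{-i})-u_i(\bar\nu,\pi_{-i})\Bigr],$$
$$\kappa_i=\sup\Bigl[\min_k u_i(\nu^k,\pi_{-i})-u_i(\bar\nu,\pi_{-i})\Bigr].$$
We have $0\le\kappa_i\le\delta_i$. The gap $\delta_i$ vanishes exactly when $u_i$ is concave on each feasible set, and $\kappa_i$ vanishes exactly when it is quasiconcave there. Adding rewards does not change $\delta_i$.

**Theorem 2 (The Concavity Gap Is the Optimal Exploitability Guarantee).**

*(a) Every game has a profile $\pi$ with $\epsilon_i(\pi)\le\kappa_i\le\delta_i$ for all $i$.*

*(b) Suppose the action sets are balanced and all states are reachable. For $e\in[0,\infty)^n$, the following are equivalent:*

1. *for every $r$, the game $\mathcal G+r$ has a profile with $\epsilon_i\le e_i$ for all $i$;*
2. *$e_i\ge\delta_i$ for all $i$.*

*In particular,*
$$\sup_r\ \min_{\pi}\ \max_i\ \epsilon_i^{\mathcal G+r}(\pi)=\max_i\delta_i .$$

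**High Level Approach.** For (a), we find a profile at which each player's occupancy measure is an average of best responses (Appendix A). For (b), we take a splitting with nearly maximal gap. Large rewards force every approximate equilibrium toward the mean of that splitting (Appendix B). Since rewards are linear, they cancel when we average the deviations to its endpoints. The gap therefore survives however large the rewards are (Appendix C).

The balance condition in Theorem 2(b) cannot be weakened.

**Proposition 2.** *Suppose the action sets are not balanced. In every environment with full-support $\mu_0$, there are continuous utilities with $\max_i\delta_i>0$ such that $\mathcal G+r$ has a pure NE for every $r$.*

Any game can nevertheless be balanced by adding one player who has $\max_i|\mathcal A_i|$ actions, has zero utility, and affects only the added rewards. This leaves the gaps of the original players unchanged. With one such player allowed, both converses hold for all action sets.

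## 5. Applications

Throughout this section $\gamma\in(0,1)$. We write $H_\mu$ for Shannon entropy, in nats, when $(S,A)\sim\mu$. The corollaries are proved in Appendix E.

### 5.1 Predictability

We first classify all linear combinations of the three basic entropies. They include policy entropy, state coverage, and the mutual information between states and actions.

**Corollary 2.** *Let $|\mathcal S|\ge3$ and $|\mathcal A_i|\ge2$. The utility $aH_\mu(S,A)+bH_\mu(S)+cH_\mu(A)$ is $\gamma$-concave if and only if*
$$a+\gamma\min(b,0)+\min(c,0)\ge0 .$$

For example, agents who prefer random actions but predictable states use $\tau H_\mu(A|S)-\beta H_\mu(S)$ with $\tau,\beta>0$. This is never quasiconcave, since it vanishes at the point masses on $(s,a)$ and $(s',a)$ and is negative between them. Still, with balanced action sets, it guarantees a pure NE for all environments and rewards exactly when
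$$\gamma\beta\le(1-\gamma)\tau .$$

### 5.2 Risk

We next find how much policy entropy restores existence for an arbitrary objective. Let $\mathcal Z$ be finite, let $F:\Delta(\mathcal Z)\to\mathbb R$ be continuous, and let $\tau\ge0$. Each player has a feature kernel $\Phi_i:\mathcal S\times\mathcal A_i\to\Delta(\mathcal Z)$ and maximizes a reward plus
$$F(\Phi_i\mu)+\tau H_\mu(A|S).$$
Define $\psi=F+\tau(1-\gamma)H$ on $\Delta(\mathcal Z)$, and let
$$\delta(\psi)=\sup\Bigl[\sum_k\lambda_k\psi(p^k)-\psi\Bigl(\sum_k\lambda_kp^k\Bigr)\Bigr],$$
where the supremum is over finite convex combinations.

**Corollary 3.** *Every such game has a profile with $\max_i\epsilon_i\le\delta(\psi)$. No smaller bound holds for all such games, even with two players. In particular, a pure NE always exists if and only if $F+\tau(1-\gamma)H$ is concave.*

Consider a variance penalty $-\beta\operatorname{Var}_\mu(c)$, with $\beta\ge0$ and $c(s,a)\in[0,1]$. Up to a reward, this is $F(p)=\beta p^2$ with Bernoulli features. Then $\psi''(p)=2\beta-\tau(1-\gamma)/(p(1-p))$, so existence is guaranteed exactly when
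$$\beta\le2(1-\gamma)\tau .$$
Without entropy, the optimal exploitability guarantee is $\beta/4$.

### 5.3 Interaction

We turn to the bilinear utilities raised by Barakat et al. (2026). Existence can fail for them, even without added rewards.

Take two players, states and actions $\{0,1\}$, and uniform $\mu_0$. The next state equals player 1's action. Put
$$x=\sum_s\mu_1(s,1),\qquad y=\sum_s\mu_2(s,1),\qquad z=\frac{\mu_2^{\mathcal S}(1)-(1-\gamma)/2}{\gamma}.$$
The utilities $F_1=x(z-y-\frac12)$ and $F_2=(2x-1)y$ are bilinear on the product of simplices.

Under any profile, $z=x$. With $y_s=\pi_2(1|s)$, player 1's payoff is a quadratic in $x\in[0,1]$ with leading coefficient $1-\gamma(y_1-y_0)>0$. A pure NE must therefore have $x\in\{0,1\}$. If $x=0$, player 2 chooses $y_0=y_1=0$, and then player 1 prefers $x=1$. If $x=1$, player 2 chooses $y_0=y_1=1$, and then player 1 prefers $x=0$. So no pure NE exists.

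**Remark.** The example shows that concavity in Definition 1 of Gemp et al. (2025) must be read with the other players' *policies* fixed, as in their best-response program. Concavity with the other *occupancy measures* fixed does not suffice.

Theorem 2 measures the failure exactly.

**Corollary 4.** *Let $n\ge2$, and let each player maximize a reward plus*
$$\sum_{w_1,\dots,w_n}W_i(w_1,\dots,w_n)\prod_j\mu_j(w_j),$$
*where $w_j\in\mathcal S\times\mathcal A_j$ and $0\le W_i\le1$. Then some profile has*
$$\max_i\epsilon_i\le1-(1-\gamma)^{n-1},$$
*and no smaller constant holds for all such games. For two players the constant is $\gamma$.*

## 6. Related Work

**Convex Markov Games.** The closest results are the existence theorems of Gemp et al. (2025), based on contractible best responses, and Barakat et al. (2026), based on gradient domination. Kalogiannis et al. (2025) give algorithms for the zero-sum case.

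Our equilibria may depend on $\mu_0$. Corollary 1 of Barakat et al. also asserts that one profile is an equilibrium from every initial state, but this fails in general. Take one agent and $\gamma>0$, and let states $s_1,s_2$ lead to an absorbing state $s_3$ with actions $\{0,1\}$. The concave utility $-\bigl(\mu(s_3,1)-\frac{\gamma}{1-\gamma}\mu^{\mathcal S}(s_1)\bigr)^2$ requires $\pi(1|s_3)=1$ from $s_1$ and $\pi(1|s_3)=0$ from $s_2$.

**Nonconcave Games.** In static games, the sufficiency of quasiconcavity is classical (Debreu, 1952). Röpke et al. (2022) study it, along with nonexistence, for vector payoffs. Convexifying best responses underlies the approximate equilibria of Starr (1969) and the equilibria in beliefs of Crawford (1990). The gap $\delta_i$ is the lack-of-convexity measure of Aubin and Ekeland (1976), restricted to feasible sets. Theorem 2(a) combines these ideas with the occupancy-measure fixed point of Altman and Shwartz (2000).

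**Techniques.** Kreps (1981) studied which fully mixed profiles can be the unique equilibrium of a normal-form game, and the balance condition comes from that setting. Wu et al. (2024) install unique equilibria in two-player zero-sum Markov games. Lemma 2 is a tool of this kind, and its three-player block is inspired by Jordan's (1993) matching pennies. Proposition 1 applies Blackwell's (1953) comparison of experiments to the flow equation. The KL contraction behind Lemma 3 is known and appears in Moulin and Neu (2023).

**Applications.** State entropy minimization is studied by Berseth et al. (2021), and variance-penalized MDPs by Filar et al. (1989). Both concern a single agent, for whom existence needs no concavity.

## 7. Conclusion

For balanced action sets, the $\gamma$-concave utilities form the largest continuous class that guarantees pure equilibria under all dynamics and rewards. Outside this class, the concavity gap gives the exact worst-case loss.

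Our lower bounds allow rewards of arbitrary size and concern stationary profiles. The corresponding questions for rewards of a prescribed size, for equilibria with memory, and for unbalanced games without an added player are not settled here.

## A. Equilibrium Proof

**Proof of Theorem 2(a).** Define
$$\mathrm{BR}_i(\pi_{-i})=\{\mu_i(\sigma,\pi_{-i}):\sigma\in\arg\max U_i(\cdot,\pi_{-i})\},$$
$$D_i(\nu)=\{\sigma\in\Pi_i:\nu(s,a)=\nu^{\mathcal S}(s)\sigma(a|s)\text{ for all }s,a\}.$$
The graph of the argmax correspondence is compact because $U_i$ is continuous. The graph of $\mathrm{BR}_i$ is a continuous image of it, and so is compact. By Carathéodory's theorem, $\operatorname{conv}\mathrm{BR}_i$ also has compact graph. The correspondence $D_i$ has closed graph and nonempty convex values, including when $\nu^{\mathcal S}$ has zeros.

Kakutani's theorem gives a fixed point of
$$(\pi,\nu)\ \mapsto\ \prod_iD_i(\nu_i)\times\prod_i\operatorname{conv}\mathrm{BR}_i(\pi_{-i})$$
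on $\Pi\times\prod_i\Delta(\mathcal S\times\mathcal A_i)$. At this point $\nu_i\in\mathcal M_i(\pi_{-i})$, by convexity of the feasible set. Since $\pi_i\in D_i(\nu_i)$, (F2) gives $\nu_i=\mu_i(\pi)$.

Thus $\mu_i(\pi)$ is the mean of a splitting whose points $\nu^k$ are all best responses. Hence
$$\epsilon_i(\pi)=\min_ku_i(\nu^k,\pi_{-i})-u_i(\mu_i(\pi),\pi_{-i})\le\kappa_i .\qquad\square$$

## B. Rewards Can Force a Fully Mixed Profile

Let $T_i=\{x\in\mathbb R^{\mathcal A_i}:\sum_ax(a)=0\}$, which has dimension $m_i$. Give $T=\bigoplus_iT_i$ the Euclidean norm.

**Lemma 1.** *Suppose the action sets are balanced, and let $\eta\in(0,1]$. There is an invertible linear map $B:T\to T$ such that $(Bx)_i$ does not depend on $x_i$, $\|B\|\le3$, and*
$$\langle x,Bx\rangle\le\eta\|Bx\|^2\qquad\text{for all }x\in T.$$

**Proof.** List orthonormal bases of $T_1,\dots,T_n$ consecutively as $b_1,\dots,b_m$, and put $h=\lfloor m/2\rfloor$. The case $m=0$ is trivial, and balance excludes $m=1$. Balance gives $m_i\le h$, so vectors whose indices differ by at least $h$ belong to different players.

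Pair $b_k$ with $b_{k+h}$ for $k\le h$. If $m$ is odd, add $b_{2h+1}$ to the first pair. The members of each group then belong to different players. Let $B$ act as
$$\begin{pmatrix}0&1\\-1&0\end{pmatrix}\ \text{ on each pair},\qquad C^\top-(1+\eta)C\ \text{ on the triple},$$
where $C$ is the $3\times3$ cyclic permutation matrix. These blocks have zero diagonal, so $(Bx)_i$ does not depend on $x_i$.

The map $B$ is normal, and its eigenvalues are among
$$\pm\mathrm i,\qquad-\eta,\qquad \eta/2\pm\mathrm i\sqrt3\,(1+\eta/2).$$
Each such $z$ satisfies $0<|z|\le3$ and $\operatorname{Re}z\le\eta|z|^2$. Expanding $x$ in a unitary eigenbasis proves the remaining claims. $\square$

**Lemma 2.** *Suppose the action sets are balanced and all states are reachable. For every fully mixed $\pi^*$, there is a reward $r$ whose ordinary Markov game has no pure NE other than $\pi^*$.*

**Proof.** Let $p=\min_{i,s,a}\pi_i^*(a|s)$, and take $B$ from Lemma 1 with
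$$\eta<\frac{(1-\gamma)p}{3\sqrt{2n}}.$$
For a state $s$ and joint action $a$, put $y_j=\mathbf 1_{a_j}-\pi_j^*(\cdot|s)\in T_j$ and define
$$r_i(s,a)=\langle y_i,(By)_i\rangle .$$

Let $\pi$ be a pure NE for these rewards. Write $x_j(s)=\pi_j(\cdot|s)-\pi_j^*(\cdot|s)$ and $g(s)=Bx(s)$. Players randomize independently, and $(By)_i$ does not involve $y_i$. Player $i$'s expected reward at $s$ is therefore $\langle x_i(s),g_i(s)\rangle$, where $g_i$ depends only on $\pi_{-i}$.

Let $V_i^\pi(s)$ be the value of $\pi$, and let $V_i^*(s)$ be the optimal value against $\pi_{-i}$. Both are normalized by $1-\gamma$. At each state, player $i$ can play
$$\pi_i^*(\cdot|s)+p\,g_i(s)/\|g_i(s)\|,$$
or $\pi_i^*(\cdot|s)$ if $g_i(s)=0$. This is a probability vector, and it earns $p\|g_i(s)\|\ge0$. Keeping only the first reward gives
$$V_i^*(s)\ge(1-\gamma)p\|g_i(s)\|. \tag{3}$$

Let $\mathcal S^\pi=\{s:d^\pi(s)>0\}$. On this set $V_i^\pi=V_i^*$. Otherwise player $i$ would gain by switching to an optimal policy on first reaching a state where the two differ, contradicting (F1) and the equilibrium property.

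Choose $s\in\mathcal S^\pi$ maximizing $\|g(s)\|$, and call the maximum $G$. The sum $\sum_iV_i^\pi(s)$ is an average of the numbers $\langle x(s'),Bx(s')\rangle$ over $s'\in\mathcal S^\pi$. By (3) and Lemma 1,
$$(1-\gamma)pG\le\sum_iV_i^\pi(s)\le\eta G^2 .$$
Since $G\le3\|x(s)\|\le3\sqrt{2n}$, our choice of $\eta$ forces $G=0$.

As $B$ is invertible, $\pi=\pi^*$ on $\mathcal S^\pi$. Therefore $d^\pi=(1-\gamma)\mu_0+\gamma P^{\pi^*}d^\pi$, which gives $d^\pi=d^{\pi^*}$. This vector is positive by reachability, so $\mathcal S^\pi=\mathcal S$ and $\pi=\pi^*$. $\square$

## C. The Concavity Gap Is Attained

**Proof of Theorem 2(b).** Rewards do not change $\delta_i$, so condition 2 implies condition 1 by part (a).

Suppose condition 1 holds but $e_i<\delta_i$ for some $i$. Choose a splitting $\nu^k=\mu_i(\sigma^k,\pi_{-i}^*)$ with
$$J:=\sum_k\lambda_ku_i(\nu^k,\pi_{-i}^*)-u_i(\bar\nu,\pi_{-i}^*)>e_i .$$
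The quantity $J$ is continuous in the policies, so we may take all $\sigma^k$ and $\pi_{-i}^*$ fully mixed. By reachability, every $\nu^k$ is then strictly positive. Define $\pi_i^*(a|s)=\bar\nu(s,a)/\bar\nu^{\mathcal S}(s)$. The profile $\pi^*$ is fully mixed, and $\mu_i(\pi^*)=\bar\nu$ by (F2).

Take $r$ from Lemma 2. For each positive integer $L$, condition 1 gives a profile $\pi^L$ of $\mathcal G+Lr$ with $\epsilon_j\le e_j$ for all $j$. In the ordinary Markov game with reward $r$, player $j$'s exploitability at $\pi^L$ is at most $(e_j+2\|u_j\|_\infty)/L$. Every limit point of $(\pi^L)$ is thus a pure NE of that game. By compactness and Lemma 2, $\pi^L\to\pi^*$.

We now move the splitting so that its mean is exactly $\mu_i(\pi^L)$:
$$\nu^{k,L}=\mu_i(\sigma^k,\pi_{-i}^L)+\mu_i(\pi^L)-\sum_l\lambda_l\,\mu_i(\sigma^l,\pi_{-i}^L).$$
Each $\nu^{k,L}$ is an affine combination of points of $\mathcal M_i(\pi_{-i}^L)$, so it satisfies (1). It converges to $\nu^k>0$, so it is feasible for large $L$. Moreover, $\sum_k\lambda_k\nu^{k,L}=\mu_i(\pi^L)$.

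Average the gains from deviating to the $\nu^{k,L}$ with weights $\lambda_k$. The reward terms cancel exactly, leaving
$$e_i\ \ge\ \sum_k\lambda_ku_i(\nu^{k,L},\pi_{-i}^L)-u_i(\mu_i(\pi^L),\pi_{-i}^L).$$
The right side tends to $J>e_i$, a contradiction. The displayed formula in the theorem follows by taking $e_1=\dots=e_n$. $\square$

**Proof of Proposition 2.** Say $m_1>\sum_{j\ne1}m_j$. Let $c=c(\pi_{-1})$ be player 1's occupancy measure under the uniform policy. Its entries are at least
$$\rho=(1-\gamma)\min_s\mu_0(s)/|\mathcal A_1|>0 .$$
Set $u_j=0$ for $j\ne1$, and define
$$u_1=-(\|\mu-c\|_2-\rho)^2,\qquad \tilde u_1=-\bigl(\max\{\|\mu-c\|_2-\rho,\,0\}\bigr)^2 .$$
The function $\tilde u_1$ is concave in $\mu$ and dominates $u_1$. The two agree when $\|\mu-c\|_2\ge\rho$.

Write (1) as $E(\pi_{-1})\mu=(1-\gamma)\mu_0$. The matrix $E$ has more columns than rows, so its kernel contains a unit vector $v$. Both $c\pm\rho v$ are feasible, which gives $\delta_1\ge\rho^2$.

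Fix $r$, and consider
$$\mathcal N=\{E(\pi_{-1})^\top V-r_1^{\pi_{-1}}:V\in\mathbb R^{\mathcal S},\ \pi_{-1}\in\Pi_{-1}\}.$$
This is a polynomial image of a set of dimension $|\mathcal S|(1+\sum_{j\ne1}m_j)<|\mathcal S||\mathcal A_1|$. It therefore has measure zero.

For $\ell\notin\mathcal N$, add $\ell(s,a_1)$ to $r_1$ and replace $u_1$ by $\tilde u_1$. Theorem 2(a) gives a pure NE $\pi$ of this game. Suppose $\|\mu_1(\pi)-c\|_2<\rho$. Then $\mu_1(\pi)$ is positive and $\tilde u_1$ vanishes near it. Optimality makes $r_1^{\pi_{-1}}+\ell$ orthogonal to $\ker E(\pi_{-1})$, so $\ell\in\mathcal N$, a contradiction.

Hence $u_1=\tilde u_1$ at $\mu_1(\pi)$. Since $u_1\le\tilde u_1$ everywhere, $\pi$ remains an equilibrium with $u_1$ restored. Letting $\ell\to0$ outside $\mathcal N$ and passing to a convergent subsequence gives a pure NE of $\mathcal G+r$. $\square$

## D. Compatible Pairs Share an Environment

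We use the following classical result.

**Theorem 3** (Blackwell, 1953; see also Ruch et al., 1980). *Let $p,q$ be distributions on a finite set $X$, and let $p',q'$ be distributions on a finite set $Y$. A stochastic kernel $Q$ with $Qp=p'$ and $Qq=q'$ exists if and only if*
$$\|p'-tq'\|_1\le\|p-tq\|_1\qquad\text{for all }t\ge0 .$$

**Proof of Proposition 1.** On $X=(\mathcal S\times\mathcal A_i)\cup\{\bot\}$, take $p=(\gamma\mu,1-\gamma)$ and $q=(\gamma\nu,1-\gamma)$. The right side of (2) is $\|p-tq\|_1$. By Theorem 3, compatibility is equivalent to the existence of a kernel $Q$ from $X$ to $\mathcal S$ with
$$Qp=\mu^{\mathcal S},\qquad Qq=\nu^{\mathcal S}. \tag{4}$$

If $\mu,\nu\in\mathcal M_i(\pi_{-i})$, let $Q$ equal $P_i^{\pi_{-i}}$ on $\mathcal S\times\mathcal A_i$ and $\mu_0$ at $\bot$. Then (4) is the flow equation. Conversely, given $Q$, define
$$P(\cdot|s,a_i,a_{-i})=Q(\cdot|s,a_i),\qquad\mu_0=Q(\cdot|\bot).$$
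In this environment, $\mu$ and $\nu$ are feasible against **every** $\pi_{-i}$.

For the finite test, note that both sides of (2) equal 1 at $t=0$. Between consecutive test points, including 0, the right side is affine and the left side is convex. Beyond the last test point, the right side has slope 1 and the left side is 1-Lipschitz. $\square$

**Proof of Theorem 1.** Any two points of a feasible set are compatible. Thus $\gamma$-quasiconcavity gives $\kappa_i=0$, and $\gamma$-concavity gives $\delta_i=0$ for every added reward. Theorem 2(a) proves both existence claims.

Now suppose $u_i$ is not $\gamma$-concave. Then there are a compatible pair $\mu,\nu$, a profile $\pi_{-i}$ and a weight $\lambda\in(0,1)$ with
$$\lambda u_i(\mu,\pi_{-i})+(1-\lambda)u_i(\nu,\pi_{-i})>u_i(\lambda\mu+(1-\lambda)\nu,\pi_{-i}).$$
In the environment constructed above, two policies generate $\mu$ and $\nu$ against $\pi_{-i}$. Keep these policies and perturb $\mu_0$ to have full support. By continuity, the strict inequality persists for the resulting occupancy measures. All states are now reachable and $\delta_i>0$. For balanced action sets, Theorem 2(b) with $e=0$ gives a reward for which no pure NE exists. $\square$

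**Proof of Corollary 1.** We show that a positive pair is interlaced if and only if it is $\gamma$-compatible for some $\gamma<1$. Assume $\mu\ne\nu$, and put
$$R(t)=\|\mu-t\nu\|_1-|1-t|,\qquad R_{\mathcal S}(t)=\|\mu^{\mathcal S}-t\nu^{\mathcal S}\|_1-|1-t| .$$
Then $0\le R_{\mathcal S}\le R$, and (2) reads $R_{\mathcal S}\le\gamma R$. The function $R$ is positive exactly on the interval $I=(\min\mu/\nu,\max\mu/\nu)$. Also, $R_{\mathcal S}(t)<R(t)$ exactly when $\mu-t\nu$ takes both signs within one state.

Interlacing therefore means that $R_{\mathcal S}/R<1$ throughout $I$. Both functions are piecewise affine and vanish at the endpoints of $I$, so their ratio is constant near each endpoint. Being continuous, the ratio attains its supremum on $I$. This proves the equivalence.

Necessity now follows from Theorem 1(b). For sufficiency, fix $\gamma$ and $P$. When $\mu_0$ has full support, any two fully mixed policies give an interlaced pair, so the concavity inequality holds for their occupancy measures. By continuity it holds for all policies and all $\mu_0$. Hence $\delta_i=0$, and Theorem 2(a) applies. $\square$

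## E. Discounting Gives Sharp Thresholds

Given a splitting, draw $K\sim\lambda$ and then $(S,A)\sim\nu^K$. For any variable $Y$ generated from $(S,A)$ by a fixed kernel,
$$\sum_k\lambda_kH_{\nu^k}(Y)-H_{\bar\nu}(Y)=-I(K;Y). \tag{5}$$

**Lemma 3.** *Every splitting satisfies $I(K;S)\le\gamma I(K;S,A)$. Equivalently, $I(K;A|S)\ge(1-\gamma)I(K;S,A)$.*

**Proof.** Write $Q=P_i^{\pi_{-i}}$. By (1), joint convexity of KL divergence, and data processing,
$$\mathrm{KL}\bigl((\nu^k)^{\mathcal S}\,\|\,\bar\nu^{\mathcal S}\bigr)\le\gamma\,\mathrm{KL}(Q\nu^k\|Q\bar\nu)\le\gamma\,\mathrm{KL}(\nu^k\|\bar\nu).$$
Averaging over $k$ gives the first claim, and the chain rule gives the second. $\square$

**Proof of Corollary 2.** By (5), Lemma 3 and $I(K;A)\le I(K;S,A)$, the gap of any splitting is
$$-aI(K;S,A)-bI(K;S)-cI(K;A)\le-\bigl(a+\gamma\min(b,0)+\min(c,0)\bigr)I(K;S,A).$$
With Proposition 1, this proves sufficiency.

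For necessity, we use the expansion
$$H((1-x)p+xq)=H(p)+w\,x\log(1/x)+O(x)\qquad(x\downarrow0),$$
where $w$ is the $q$-mass outside the support of $p$. A function $\varphi$ that is concave on $[0,1]$ satisfies $\varphi(x)-\varphi(0)\ge x(\varphi(1)-\varphi(0))$. Concavity on $[\mu,\nu]$ therefore requires
$$aw_{SA}+bw_S+cw_A\ge0,$$
where the three masses are computed from the laws of $(S,A)$, $S$ and $A$ under $\mu$ and $\nu$.

Fix $\alpha,\beta\in\{0,1\}$, and use three states $0,1,2$ and two actions $0,1$. Let $\mu_0$ be uniform on $\{0,2\}$, and make states 1 and 2 absorbing. At state 0, action 0 stays and action 1 moves to state $\alpha$.

Let $\mu$ come from playing action 0 at states 0 and 1, and let $\nu$ come from playing action 1 there. Both policies play action $1-\beta$ at state 2. Then
$$(w_{SA},w_S,w_A)=\tfrac12(1,\alpha\gamma,\beta).$$
So $a+\alpha\gamma b+\beta c\ge0$ for all four choices of $(\alpha,\beta)$, which is the stated condition. $\square$

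**Proof of Corollary 3.** For a splitting, draw $Z\sim\Phi_i(\cdot|S,A)$ and put $p^k=\Phi_i\nu^k$. Lemma 3 and data processing give $I(K;A|S)\ge(1-\gamma)I(K;Z)$. By (5), the gap of the splitting is
$$\sum_k\lambda_kF(p^k)-F(\Phi_i\bar\nu)-\tau I(K;A|S)\ \le\ \sum_k\lambda_k\psi(p^k)-\psi(\Phi_i\bar\nu).$$
Thus $\delta_i\le\delta(\psi)$, and Theorem 2(a) gives the upper bound.

For the lower bound, take two players with action set $\mathcal Z$, and let $\mathcal S=\{s_0\}\sqcup\mathcal Z$. Play starts at $s_0$, where player 1's action $z$ leads to the absorbing state $z$. Let $\Phi_1$ output $z$ at $(s_0,z)$ and at every pair with state $z$.

Suppose player 1 plays $p\in\Delta(\mathcal Z)$ at $s_0$ and one fixed action elsewhere. Its occupancy measure is affine in $p$, with $\Phi_1\mu=p$ and $H_\mu(A|S)=(1-\gamma)H(p)$. Its utility is $\psi(p)$, so $\delta_1\ge\delta(\psi)$. All states are reachable, and Theorem 2(b) finishes the proof. $\square$

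**Proof of Corollary 4.** Fix $\pi_{-i}$. For feasible $\mu=\mu_i$ and $j\ne i$, equation (1) gives
$$\mu_j(s,a)=\bigl[(1-\gamma)\mu_0(s)+\gamma(P_i^{\pi_{-i}}\mu)(s)\bigr]\pi_j(a|s).$$
Substitute this into the utility and expand the product over $j\ne i$. The term that selects $\mu_0$ in every factor is linear in $\mu$ and has weight $(1-\gamma)^{n-1}$. The other terms are expectations of $W_i\in[0,1]$, with total weight $1-(1-\gamma)^{n-1}$. Hence $\delta_i\le1-(1-\gamma)^{n-1}$, and Theorem 2(a) applies.

For sharpness, let $\mathcal S=\{0,1,\dots,N\}$ and $\mathcal A_j=\{1,\dots,N\}$ for all $j$. Play starts at 0, where player 1's action $k$ leads to the absorbing state $k$. With $w_j=(s_j,a_j)$, let $W_1$ be the indicator that $a_1\in\{s_2,\dots,s_n\}$.

Always playing $k$ gives player 1 utility $1-(1-\gamma)^{n-1}$. The uniform average of these $N$ occupancy measures gives $1-(1-\gamma/N)^{n-1}$. Therefore
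$$\delta_1\ge(1-\gamma/N)^{n-1}-(1-\gamma)^{n-1}.$$
Apply Theorem 2(b) and let $N\to\infty$. $\square$
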